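# The Cost of Slow Gait Switching: Asymptotic Critical Densities for Walking amidst Poisson Obstacles

Claude

*Autonomous unpublished manuscript*

**Abstract**—A robot that composes limit-cycle gaits can be kept stable by a dwell time $N$, which limits how often its planner may switch. This paper determines how much clutter such a robot can cross when $N$ is large. We consider a fixed library with one straight gait and finitely many turning gaits, which have generic turning angles and strides no longer than the straight one. The obstacles form a planar Poisson field. Each is static or moves at a constant velocity drawn from a bounded, isotropic, compactly supported density. We prove that the critical density for walking forever at a prescribed speed is asymptotic to an explicit constant times $(\ln N)/N$. For average dwell time, this holds at every positive speed below the top speed $s$. For fixed dwell time, it holds at speeds $s/2\le v<s$, and also at lower speeds if there are only two gaits and no static obstacles. For $s/2\le v<s$, average dwell time therefore raises the critical density by the asymptotic factor $s/(2(s-v))$. The thresholds are attained by an online planner.

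## I. Introduction

Hierarchical planners for dynamic walkers separate balance from navigation. The low level supplies a few stable gaits and a bound on the frequency of switching. The high level looks for a collision-free gait sequence that obeys this bound. This separation guarantees that every plan can be executed, but it does not say when a plan exists. A robot that must commit to each gait for many strides may find no way through a field that a more agile robot crosses easily.

### A. Central themes and relation to prior work

Our starting point is the framework of Narkhede, Motahar, Veer and Poulakakis [1]. They prove practical stability of gait switching under fixed and average dwell-time bounds, and they plan among static and moving obstacles. They assess the success of planning by simulation in random environments, where average dwell time outperforms fixed dwell time.

We ask which obstacle densities a given dwell time can tolerate. The answer balances two rates. One switch per $N$ strides gives the planner about $(\ln N)/N$ nats of choice per stride. Meanwhile, the probability that a given plan is collision-free decays exponentially at its collision rate. Counting shows that walking forever is impossible when the second rate exceeds the first.

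Our main result is that, in the regimes listed in the abstract, this bound is attained to first order as $N\to\infty$. It is attained even though a single obstacle can block many plans, at places arbitrarily far apart.

### B. Related work

*1) Dwell time and gait planning:* Switching among stable gaits was used for planning in [2], [3]. Average dwell time is due to Hespanha and Morse [4], and it was developed for systems with multiple equilibria in [5]. The guarantees in these works concern stability and do not cover the existence of collision-free plans.

*2) Navigation in random environments:* The closest result is that of Karaman and Frazzoli [6]. They prove a phase transition in speed for flight through a static forest, with upper and lower bounds in the Poisson case. Their vehicle may steer at any instant. Escape from moving particles has been established for dilute random walks [7] and for the exclusion process [8]. To our knowledge, the dependence of the threshold on a dwell time has not been determined before.

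*3) Percolation with long obstacles:* In space-time, an obstacle with constant velocity is a cylinder. The complement of Poisson cylinders in $\mathbb R^3$ percolates at small intensity [9], and multiscale flows in it were constructed in [10]. These results concern undirected paths and do not locate the threshold. In our regime, a typical straight run is blocked with probability tending to one.

*4) Borrowed ideas:* The convergence of a percolation threshold to its branching value is familiar from high-dimensional and spread-out models [11], [12], and [11] uses moments of path counts. Our hierarchical random paths are in the spirit of [10], [13]. We control them with a nested form of conditional value-at-risk [14] and a concentration inequality from [15].

*Notation:* $\mathrm{Rot}(\psi)$ is the planar rotation by $\psi$. Positive constants $c,C$ may change from line to line and never depend on $N$. A quantity is *negligible* if it is $O(N^{-K})$ for every $K$.

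## II. Overview: Planning under a Switching Budget

### A. Problem formulation: Gaits and obstacles

Each gait $p$ in a finite library $\mathcal P$ has a stride map $P_p$ with fixed point $x_p^*$, a heading change $\theta_p$ and a body-frame displacement $d_p$. Under a switching signal $\sigma$, the state $x$, heading $\psi$ and position $y\in\mathbb R^2$ evolve from fixed initial values by

$$
x_{t+1}=P_{\sigma(t)}(x_t),\quad \psi_{t+1}=\psi_t+\theta_{\sigma(t)}(x_t),\quad y_{t+1}=y_t+\mathrm{Rot}(\psi_t)\,d_{\sigma(t)}(x_t). \tag{1}
$$

Each stride takes one time unit, and $y$ is interpolated linearly. A *run* is a maximal stretch of strides with the same gait.

The class $\mathcal C_{\rm d}[N]$ contains the signals whose switches are at least $N$ strides apart. The larger class $\mathcal C_{\rm a}[N]$ contains those with at most $N_0+T/N$ switches in every interval of length $T$. The chatter bound $N_0\ge2$ is fixed.

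**Assumption 1 (Stability).** There is a compact set $\Omega$, containing all fixed points in its interior, in which $x_t$ remains for all signals of the class considered when $N$ is large. Each gait $p$ has a compact $P_p$-invariant set containing $\Omega$. On it, $P_p,\theta_p,d_p$ are Lipschitz and $\|P_p^k(x)-x_p^*\|\le C\vartheta^k$, where $\vartheta<1$.

For smooth stride maps and quadratic Lyapunov functions, this is what [1, Theorem 1] provides.

**Assumption 2 (Library).** Gait $1$ is straight: $\theta_1(x_1^*)=0$ and $s=|d_1(x_1^*)|>0$. There is at least one other gait. Every other gait is a *turning gait*, meaning that $|d_p(x_p^*)|\le s$ and that, for each $\varepsilon>0$,

$$
\operatorname{dist}\big(k\,\theta_p(x_p^*),\,2\pi\mathbb Z\big)\ge c_\varepsilon k^{-1-\varepsilon}\qquad\text{for all }k\ge1. \tag{2}
$$

Condition (2) holds for Lebesgue-almost every angle. It excludes rational multiples of $\pi$.

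**Assumption 3 (Obstacles).** The obstacles $o=(b,u)\in\mathbb R^2\times\mathbb R^2$ form a Poisson process with intensity $\mu=\lambda\,db\,\nu(du)$. The velocity law is $\nu=\kappa\delta_0+\nu_{\rm m}$, where $\kappa\in[0,1]$ and $\nu_{\rm m}$ has a bounded, rotation-invariant, compactly supported density. An obstacle *hits* a path $y(\cdot)$ if $|y(t)-b-tu|\le r$ for some $t$, where $r>0$ is fixed.

**Definition 1.** The *critical density* $\lambda_{\rm d}(N,v)$ is the supremum of those $\lambda$ for which, with positive probability, some $\sigma\in\mathcal C_{\rm d}[N]$ produces a path that is never hit and satisfies $\liminf_{t\to\infty}|y_t|/t\ge v$. Using $\mathcal C_{\rm a}[N]$ instead defines $\lambda_{\rm a}(N,v)$.

### B. Challenges and contributions

*1) Sparse alternatives:* Near the threshold, only about $N^{\delta}$ of the roughly $N^2$ ways to time the next two switches are collision-free, for a small $\delta>0$. Section V-A shows that the robot can nevertheless keep choosing a continuation that has enough continuations of its own.

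*2) Long-range dependence:* This local property fails in rare regions of space-time, and these regions are correlated along obstacle trajectories. Section V-B shows how to steer around all of them forever.

## III. Runs and Collision Rates: Main Properties

A *nominal path* of gait $p$ is a path of (1) with $\sigma\equiv p$ and $x\equiv x_p^*$. For gait $1$, it is a line traversed with a velocity $e$ of norm $s$. For a turning gait, it stays in a bounded disc.

For a path $\gamma$, let $H(\gamma)$ be the set of obstacles $(b,u)$ that hit it. The *collision rate* of gait $p$ is

$$
\chi_p=\lim_{k\to\infty}\frac{\mu(H(\gamma_{p,k}))}{\lambda k},
$$

where $\gamma_{p,k}$ is a nominal path of $k$ strides. We write $\mu_{\rm m}$ and $\chi_p^{\rm m}$ for the contributions of moving obstacles. In particular,

$$
\chi_1=2r\int|e-u|\,\nu(du)=\chi_1^{\rm m}+2rs\kappa .
$$

Let gait $0$ be a turning gait with the smallest collision rate, and put $\theta=\theta_0(x_0^*)$.

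**Lemma 1.** Runs that start from states in $\Omega$ have the following properties.

(i) Each run has a nominal path from which it is at distance at most $C\vartheta^k$ after $k$ strides. The *velocity* of a straight run means that of this nominal path.

(ii) There is a constant $\varphi$ as follows. If a straight run with $j$ strides and velocity $e$ is followed by $a$ strides of gait $0$, then the next straight run has velocity $\mathrm{Rot}(a\theta+\varphi)e+O(\exp(-c\min\{j,a\}))$.

(iii) Consider two runs of one gait, with $\ell$ strides, starting from $(y,\psi,x)$ and $(y',\psi',x')$. Their headings differ by at most $\Delta=|\psi-\psi'|+C\|x-x'\|^c$, and their positions by at most $|y-y'|+C\ell\Delta$.

**Lemma 2.** The collision rates exist, and the following hold.

(i) Every turning gait has $\chi_p=\chi_p^{\rm m}\le\chi_1^{\rm m}$.

(ii) A run $\varrho$ of gait $p$ with $\ell$ strides satisfies $\mu_{\rm m}(H(\varrho))\ge\lambda(\chi_p^{\rm m}\ell-C)$. As $\ell\to\infty$, it also satisfies $\mu(H(\varrho))\le\lambda(\chi_p+o(1))\ell$, even if $r$ is replaced by $r+o(1)$.

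(iii) The moving obstacles that hit one run during stride $t$ and another during stride $t'$ have measure at most $C\lambda(1+|t-t'|)^{-2}$.

Both lemmas are proved in Appendix A.

## IV. Critical Densities under Slow Switching

### A. Main results: Thresholds and their attainment

Define

$$
\chi(f)=(1-f)\chi_0+f\chi_1 .
$$

This is the collision rate of a robot that walks straight for a fraction $f$ of the time and otherwise uses gait $0$.

**Theorem 1.** Suppose that Assumptions 1–3 hold. Fix $0<v<s$, put $f=v/s$, and let $N\to\infty$.

(i) For average dwell time,

$$
\lambda_{\rm a}(N,v)\sim\frac{1}{\chi(f)}\,\frac{\ln N}{N}.
$$

(ii) For fixed dwell time and $f\ge1/2$,

$$
\lambda_{\rm d}(N,v)\sim\frac{2(1-f)}{\chi(f)}\,\frac{\ln N}{N}.
$$

(iii) For fixed dwell time and $f<1/2$, all limit points of $\lambda_{\rm d}(N,v)N/\ln N$ lie in $[1/\chi(1/2),\,1/\chi(f)]$. If the library has only two gaits and $\kappa=0$, the limit is $1/\chi(1/2)$.

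The upper bounds apply to planners that know every obstacle in advance. The lower bounds come from a planner that uses only nearby obstacles.

**Theorem 2.** In the setting of Theorem 1, let $\beta>0$ be smaller than $1/\chi(f)$ in case (i), $2(1-f)/\chi(f)$ in case (ii), or $1/\chi(1/2)$ in case (iii). There is a constant $C_*$ with the following property.

Let $N$ be large, let $\lambda\le\beta(\ln N)/N$, and let $\bar y(\cdot)$ be a fixed route from $y_0$ with speed at most $v$. Condition on no obstacle coming within $C_*N$ of $y_0$ during the first $C_*N$ strides. Put $R(t)=(N\ln(t+2))^{100}$.

Then there is a planner whose signal belongs to the class considered, and which at time $t$ uses only the positions and velocities of obstacles within distance $R(t)$. Except with negligible probability, the robot is never hit and $|y_t-\bar y(t)|\le R(t)$ for all $t$.

The upper bounds in Theorem 1 are proved in Appendix B. Theorem 2 and the lower bounds are proved in Appendix E.

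### B. Discussion: What averaging gains

For $s/2\le v<s$, Theorem 1 gives

$$
\lim_{N\to\infty}\frac{\lambda_{\rm a}(N,v)}{\lambda_{\rm d}(N,v)}=\frac{s}{2(s-v)}.
$$

This ratio does not depend on the obstacle radius, the velocity law or the chatter bound. It equals $1$ at half the top speed and $5$ at nine tenths of it.

The reason is that every switch begins or ends a turning run. Under fixed dwell time, each such run costs at least $N$ strides without progress. A fast robot therefore cannot use its whole switching budget.

For example, if all obstacles are static, then $\chi(f)=2rv$. In that case $\lambda_{\rm a}(N,v)\sim(\ln N)/(2rvN)$.

## V. Walking below the Critical Density

We now construct the planner of Theorem 2. After the conditioning, the obstacles are still Poisson, with a restricted intensity. In this section and in Appendices C and E, $\mu$ denotes that intensity. Only upper bounds on $\mu$ are used.

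### A. Local choices: Legs and tests

Take $f'$ slightly larger than $f$. In cases (i), (ii) and (iii), respectively, set

$$
(\ell_0,\ell_1)=(2-2f',\,2f'),\qquad \Big(1,\,\frac{f'}{1-f'}\Big),\qquad(1,1).
$$

Then $\beta(\chi_0\ell_0+\chi_1\ell_1)<2$ and $s\ell_1>v(\ell_0+\ell_1)$. We can therefore choose $\ell_p^+>\ell_p$ and $\alpha_p>\beta\chi_p\ell_p^+$ for $p=0,1$, and small $\zeta,h>0$, such that

$$
\alpha_0+\alpha_1<2,\qquad s\ell_1\cos4\zeta>(v+2h)(\ell_0^++\ell_1^+). \tag{3}
$$

The robot alternates between gaits $0$ and $1$. The duration of each run of gait $p$ lies in $J_p=\mathbb Z\cap[\ell_pN,\ell_p^+N]$. Such signals belong to the required class. In case (i), this is because any two consecutive runs last at least $2N$ strides and $N_0\ge2$.

Fix a finite family of closed arcs with lengths in $(0,\zeta]$, none containing $0$ or $\pi$. Choose it so that every angle is within $\zeta$ of all points of some arc. For an arc $\Theta$ of the family, put

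$$
J_0(\Theta)=\{a\in J_0:\ a\theta+\varphi\in\Theta\}.
$$

Equidistribution gives $|J_0(\Theta)|\ge cN$. By (3), we can also fix $i\in\{0,1\}$ with $\alpha_{1-i}<1$.

A *node* $\mathsf n=(t,y,\psi)$ has $t\in\mathbb Z$, $y\in N^{-1}\mathbb Z^2$ and $\psi\in2\pi N^{-2}\mathbb Z$ modulo $2\pi$. It represents a run of gait $i$ begun at that time and pose, with state $x_{1-i}^*$.

Given $(j,a)\in J_1\times J_0(\Theta)$, execute this run and then a run of gait $1-i$. Give the straight one $j$ strides and the turning one $a$ strides. Then start a new run of gait $i$, called the *child*. The corresponding *leg* $\gamma$ consists of the two runs after the node's own run, each extended to the maximal duration $\lfloor\ell_p^+N\rfloor$ of its gait.

The *successors* of $\gamma$ are the nodes that start at the same time as the child, within $C_0/N$ of it in position and $C_0/N^2$ in heading. Here $C_0$ is a large constant, so there are boundedly many successors.

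For legs, $H(\gamma)$ is defined with radius $r+N^{-1/2}$. A leg is *free* if no obstacle hits it. Put

$$
X_\gamma=\exp\big(\mu(H(\gamma))\big)\,\mathbf 1\{\gamma\text{ is free}\},
$$

so that $\mathbb EX_\gamma=1$. Let $W(\mathsf n,\Theta)$ be the average of $X_\gamma$ over the legs of $(\mathsf n,\Theta)$.

**Definition 2.** The pair $(\mathsf n,\Theta)$ is *good* if $W(\mathsf n,\Theta)\ge1/2$. A *test* is a triple $(\mathsf n,\Theta,\Theta')$. In this test, a leg of $(\mathsf n,\Theta)$ is *poor* if it has a successor $\mathsf n'$ for which $(\mathsf n',\Theta')$ is not good. The test *passes* if the average of $X_\gamma\mathbf 1\{\gamma\text{ is poor}\}$ over these legs is less than $1/2$.

Thus, if $(\mathsf n,\Theta)$ is good and the test passes, some leg is free and not poor.

**Proposition 1.** Each test fails with negligible probability, uniformly over tests.

The proof is in Appendix C.

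### B. Global choices: Avoiding failed tests

Consider sites $(k,z)\in\mathbb Z\times\mathbb Z^2$, some of which are *blocked*. A *lattice path* advances $k$ by one at each step and moves $z$ by at most one in the maximum norm. Let $G_n=\mathbb Z^2\cap[-n,n]^2$.

An *epoch* of size $n$ is an interval of $4n$ steps. A pair $(z,z')\in G_n^2$ is *linked* if an unblocked lattice path inside $G_{2n}$ goes from $z$ at the start of the epoch to $z'$ at its end. The epoch is *open* if at least $99\%$ of the pairs are linked.

**Proposition 2.** There is an absolute constant $M_0$ such that the following holds for all integers $M\ge M_0$. Let $\omega$ contain each element $o$ of a finite set independently, with probability $q_o$. Give each $o$ a set of sites $T_o$ with at most $M$ sites at each time. For a site $\mathsf z$, put $I_{\mathsf z}=\{o:\mathsf z\in T_o\}$. Suppose that, for every $\mathsf z$:

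- $\sum_{o\in I_{\mathsf z}}q_o\le M$;
- whether $\mathsf z$ is blocked depends only on $\omega\cap I_{\mathsf z}$;
- $\mathsf z$ is blocked with probability at most $M^{-50}$.

Then an epoch of size $n\ge M^{48}$ is open with probability at least $1-\exp(-n^{1/65})$.

The proof is in Appendix D. Blocking need not be monotone in $\omega$, which matters because the tests are not monotone.

The planner combines the two propositions. It chooses a lattice path through regions where all tests pass, and it pursues that path using legs that are free and not poor.

## VI. Conclusion

Under Assumptions 1–3, a large dwell time $N$ limits the tolerable obstacle density to order $(\ln N)/N$. In the regimes identified in Theorem 1, the leading constant is found by equating the planner's rate of choice with its collision rate.

The results are asymptotic for a fixed library and give no numerical guarantee at small $N$. The planner establishes attainability and is not meant for implementation. For fixed dwell time below half the top speed, the constant remains undetermined if there are static obstacles or several turning gaits. Our lower bounds also do not cover turning angles that are exact rational multiples of $\pi$.

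## Appendix A: Proof of Lemmas 1 and 2

### A. Proof of Lemma 1

Let $L>1$ be a Lipschitz constant of $P_p$. Splitting the following sum where its two bounds cross gives

$$
\sum_{k\ge0}\|P_p^kx-P_p^kx'\|\le\sum_{k\ge0}\min\{L^k\|x-x'\|,\,C\vartheta^k\}\le C\|x-x'\|^c .
$$

This proves (iii). It also shows that

$$
\Psi_p(x)=\sum_{k\ge0}\big(\theta_p(P_p^kx)-\theta_p(x_p^*)\big)
$$

is Hölder continuous.

The $k$-th stride vector of a run from $(\psi,x)$ is

$$
\mathrm{Rot}\big(\psi+\Psi_p(x)+k\theta_p(x_p^*)\big)\,d_p(x_p^*)+O(\vartheta^k).
$$

The errors are summable, with tails $O(\vartheta^k)$, which proves (i).

In (ii), the states at the two switches are exponentially close to $x_1^*$ and $x_0^*$. The claim follows with $\varphi=\Psi_0(x_1^*)+\Psi_1(x_0^*)$. ∎

### B. Proof of Lemma 2

The quantity $\mu(H(\gamma))/\lambda$ is the $\nu$-average of the area swept by a disc of radius $r$ centered at $\gamma(t)-tu$. By stationarity and isotropy, it is subadditive in the number of strides of a nominal path. So the limit exists and equals the infimum of the ratios. The same holds for $\mu_{\rm m}$.

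A nominal turning path is bounded, so static obstacles contribute nothing to its rate. A stride with vector $d$ adds at most $2r|d-u|$ to the swept area. The function $d\mapsto\int|d-u|\,\nu_{\rm m}(du)$ is convex and radial, hence nondecreasing in $|d|$. This proves (i).

Each stride sweeps a convex set of bounded perimeter. Perturbing the stride or the radius by a bounded amount $\delta$ changes that set by area $O(\delta)$. Together with Lemma 1(i), this proves (ii).

In (iii), the obstacle's positions at times $t$ and $t'$ lie in two discs of bounded radius. Given the first position, its velocity lies in a disc of radius $C/(1+|t-t'|)$. Since $\nu_{\rm m}$ has a bounded density, the claim follows. ∎

## Appendix B: Proof of the Upper Bounds in Theorem 1

Put $\mathcal E(f)=1$ for average dwell time and $\mathcal E(f)=\min\{1,2(1-f)\}$ for fixed dwell time. Suppose that $\lambda\ge\beta(\ln N)/N$ and $\beta\chi(f)>\mathcal E(f)$. Below, $o(1)$ tends to zero as $N\to\infty$, uniformly for $T\ge N^2$.

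Consider an admissible signal on $T$ strides with $|y_T-y_0|\ge vT$. Let it have $n$ switches, $T_1$ straight strides and $T_0=T-T_1$ turning strides. Then $n+1\le2T/N$. Lemma 1(i) gives $|y_T-y_0|\le sT_1+C(n+1)$, so $T_1\ge(f-o(1))T$.

*1) Collision probability:* By Lemma 2(iii), the $\mu_{\rm m}$-measures of the pairwise intersections of the sets $H(\varrho)$, over distinct runs $\varrho$, sum to at most

$$
C\lambda\sum_\varrho\ln(2+\text{duration of }\varrho)\le C\lambda T(\ln N)/N .
$$

The inequality uses concavity of the logarithm. For static obstacles, projection onto the chord shows that the swept area is at least $2r|y_T-y_0|$. Bonferroni's inequality and Lemma 2(i)–(ii) now give

$$
\mu(H(y))\ge\lambda\big(\chi_0T_0+\chi_1^{\rm m}T_1+2r\kappa vT-o(1)T\big)\ge\lambda T(\chi(f)-o(1)). \tag{4}
$$

The path is collision-free with probability $\exp(-\mu(H(y)))$.

*2) Number of signals:* In both classes, $n\le(1+o(1))T/N$. Every switch is adjacent to a turning run, so fixed dwell time also gives $n\le2T_0/N+4$. Hence $n\le(\mathcal E(f)+o(1))T/N$.

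For $1\le m\le T$, at most $|\mathcal P|(3|\mathcal P|T/m)^m$ signals have at most $m$ switches. The number of signals under consideration is therefore at most

$$
\exp\big((\mathcal E(f)+o(1))\,T(\ln N)/N\big).
$$

By (4), for large $N$ the expected number of collision-free ones decays exponentially in $T$. Almost surely, there are none for all large $T$. The inequality $\beta\chi(f)>\mathcal E(f)$ persists when $v$ is decreased slightly. Thus no collision-free path has $\liminf|y_t|/t\ge v$. This proves the upper bounds in (i) and (ii), and the general upper bound in (iii).

*3) Two gaits and no static obstacles:* Under fixed dwell time, we now also have $n\le2T_1/N+4$. Group the signals by $\hat f=T_1/T$, which takes at most $T+1$ values. Since

$$
2\min\{\hat f,1-\hat f\}\le\chi(\hat f)/\chi(1/2),
$$

each group contains at most $\exp\big((\chi(\hat f)/\chi(1/2)+o(1))T(\ln N)/N\big)$ signals.

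The first inequality in (4) gives $\mu(H(y))\ge\lambda T(\chi(\hat f)-o(1))$, and $\chi(\hat f)$ is bounded away from zero. The preceding argument therefore applies whenever $\beta>1/\chi(1/2)$. ∎

## Appendix C: Proof of Proposition 1

Fix $\eta\in(0,1/25)$ such that

$$
(1+\eta)\alpha_{1-i}+3\eta<1,\qquad(1+\eta)(\alpha_0+\alpha_1)+7\eta<2. \tag{5}
$$

Throughout, $N$ is large. By Lemma 2(ii), each run $\varrho$ of gait $p$ in a leg has $\mu(H(\varrho))\le\alpha_p\ln N$.

By (2), the angles $a\theta$ with $a\in J_0$ are $N^{-1-\eta}$-separated. Thus, for $a$ uniform in $J_0(\Theta)$ and $x\ge1/N$,

$$
\mathbb P(a\theta\text{ lies in a given arc of length }x)\le CxN^\eta. \tag{6}
$$

Each run stays within bounded distance of its *axis*, a path $t\mapsto y+te$. Here $e$ is the velocity of a straight run, and $e=0$ for a turning run.

### A. Overlaps between legs

**Lemma 3.** Fix $m$, and let $H_0$ be the union of the sets $H(\cdot)$ of at most $m$ given legs. For a uniform leg $\gamma$ of any pair $(\mathsf n,\Theta)$,

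$$
\mathbb E\exp\big((1+\eta)\mu(H(\gamma)\cap H_0)\big)\le C_m,\qquad\mathbb E\,\mu(H(\gamma)\cap H_0)\le C_mN^{-\eta}.
$$

*Proof.* Let runs $\varrho,\varrho'$ have axis velocities $e_\varrho,e_{\varrho'}$. Call $\varrho$ *aligned* with $\varrho'$ if both of the following hold:

- $\min_\pm|e_\varrho\pm e_{\varrho'}|\le N^{-1+2\eta}$;
- $\varrho$ starts within $N^{3\eta}$ of the line, or point, traced by the axis of $\varrho'$.

We first show that

$$
\mu(H(\varrho)\cap H(\varrho'))\le N^{-\eta}\quad\text{unless $\varrho$ is aligned with }\varrho'. \tag{7}
$$

Let $D(t)$ be the distance between the two axes at time $t$, with both extended to all times. An obstacle can hit $\varrho$ during stride $t$ and $\varrho'$ during stride $t'$ only if $D(t)\le C(1+|t-t'|)$. By Lemma 2(iii), moving obstacles contribute at most

$$
C\lambda\sum_t(1+D(t))^{-1},
$$

where the sum is over the $O(N)$ strides of $\varrho$.

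If $|e_\varrho-e_{\varrho'}|>N^{-1+2\eta}$, then $D(t)\ge N^{-1+2\eta}|t-t_0|$ for some $t_0$. The sum is then $O(N^{1-2\eta}\ln N)$. The same bound holds if $D\ge N^{2\eta}$ throughout $\varrho$. In the remaining case, $D=O(N^{2\eta})$ at the start of $\varrho$, so the runs are aligned.

Static obstacles contribute $O(\lambda)$ if either run is turning. For two straight runs that are not aligned, the swept sets are disjoint or meet in area $O(N^{1-2\eta})$. This proves (7).

Now fix $\varrho'$, and let $y$ be the position of $\mathsf n$. We bound the probability that each run of $\gamma$ is aligned with $\varrho'$.

*Case $i=1$.* Let $e$ be the velocity of the node's run. The first run turns at $y+je+O(1)$, so it is aligned for $O(N^{3\eta})$ values of $j$. The second run starts there with velocity $\mathrm{Rot}(a\theta+\varphi)e$, up to an exponentially small error. By (6), its direction qualifies with probability $O(N^{-1+3\eta})$. Since $\Theta$ avoids $0$ and $\pi$, the line of $\varrho'$ then makes an angle at least $c$ with $\pm e$. This leaves $O(N^{3\eta})$ values of $j$.

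*Case $i=0$.* The first run is straight. By (6), it is aligned with probability $O(N^{-1+3\eta})$. The second run turns at $y+j\,\mathrm{Rot}(a\theta+\varphi)e+O(1)$, for a fixed vector $e$ of norm $s$. Alignment confines $j$ to $O(N^{3\eta})$ values and $a\theta$ to an arc of length $O(N^{-1+3\eta})$.

In both cases, the first run is aligned with probability $O(N^{-1+3\eta})$, and the second with probability $O(N^{-2+7\eta})$.

Apply these bounds to the at most $2m$ given runs. If neither run of $\gamma$ is aligned with any of them, then $\mu(H(\gamma)\cap H_0)\le4mN^{-\eta}$. If only the first is, this bound increases by $\alpha_{1-i}\ln N$. In all cases, the measure is at most $(\alpha_0+\alpha_1)\ln N$. Both assertions follow from (5). ∎

### B. The effect of one obstacle

Fix a test $(\mathsf n,\Theta,\Theta')$. A *draw* is generated by choosing a uniform leg of $(\mathsf n,\Theta)$, then a uniform successor $\mathsf n'$ of it, and finally two independent uniform legs of $(\mathsf n',\Theta')$. The last two are the *legs of the draw*.

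**Lemma 4.** A fixed obstacle $(b,u)$, with $u$ in the support of $\nu$, hits a specified leg of a draw with probability at most $N^{-1/5}$.

*Proof.* Consider runs indexed by $j\in J_1$ whose positions at time $t$ are $z+jg+te+O(1)$, where $|g|\ge c$. The obstacle hits run $j$ only if $z-b+jg$ is within $C$ of $\mathbb R(e-u)$. It therefore hits at most

$$
C/|\sin\angle(g,e-u)| \tag{8}
$$

of these runs, and at most $C$ of them if $e=u$.

Let $a,a'$ be the turning durations chosen for the initial leg and for the specified leg. Let $e',e''$ be the velocities of the straight runs in these two legs. Up to errors $O(N^{-2})$, which change positions by $o(1)$, the vector $e'$ is determined by $a$, and $e''=\mathrm{Rot}(a'\theta+\varphi)e'$.

The turning run of the specified leg follows a straight run of uniform duration. Varying that duration gives a family as above, with $e=0$ and $g\in\{e',e''\}$. If $u\ne0$, then (6) shows that the sine in (8) exceeds $N^{-1/2}$ except with probability $O(N^{-1/2+\eta})$.

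For the straight run of the specified leg, vary the duration of the preceding straight run. This gives $e=e''$ and $g=e'-e''$, and $|g|\ge c$ because $\Theta'$ avoids $0$. Since $\det(g,e''-u)=\det(g,e'-u)$,

$$
|\sin\angle(g,e''-u)|\ge c\,|e'-u|\,|\sin\angle(g,e'-u)| .
$$

Applying (6) to $a$ gives $|e'-u|\ge N^{-1/4}$ except with probability $O(N^{-1/4+\eta})$. Given $a$, the chord $g$ rotates at half the rate of $e''$. Applying (6) to $a'$ shows that the last sine is at least $N^{-1/4}$, with the same exceptional probability.

Outside these exceptions, (8) is $O(N^{1/2})$, while $|J_1|\ge cN$. The total probability is $O(N^{-1/4+\eta})$, which is at most $N^{-1/5}$. ∎

### C. Centered moments

**Lemma 5.** For given legs $\gamma_1,\dots,\gamma_n$, put $H_l=H(\gamma_l)$ and

$$
\Phi=\sum_l\mu\Big(H_l\cap\bigcup_{l'<l}H_{l'}\Big).
$$

Let $\xi$ be an auxiliary Poisson process of intensity $n\mu$. Let $\mathcal S$ be the event that every $H_l$ contains a point of $\xi$ lying also in some $H_{l'}$ with $l'\ne l$. Then

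$$
\mathbb E\prod_lX_{\gamma_l}=\exp\Phi,\qquad\Big|\mathbb E\prod_l(X_{\gamma_l}-1)\Big|\le2^n\exp(\Phi)\,\mathbb P(\mathcal S).
$$

*Proof.* For $A\subset\{1,\dots,n\}$, let $m_A(o)=(\#\{l\in A:o\in H_l\}-1)_+$. Write $m$ for this function when $A$ is the full set. The Poisson void probability gives

$$
\mathbb E\prod_{l\in A}X_{\gamma_l}=\exp\int m_A\,d\mu,
$$

and $\int m\,d\mu=\Phi$. This proves the first identity.

Let $\xi_0\subset\xi$ be a thinning with intensity $m\mu$. Its generating functional gives

$$
\exp\int m_A\,d\mu=\exp(\Phi)\;\mathbb E\prod_{o\in\xi_0}\frac{m_A(o)}{m(o)} .
$$

Sum over $A$ with signs $(-1)^{n-|A|}$. If some $H_l$ contains no point of $\xi_0$, the product does not depend on whether $l\in A$, and the sum vanishes. Otherwise $\mathcal S$ occurs, and the sum of the products has absolute value at most $2^n$. ∎

### D. Completion of the proof

Fix an integer $K$. We use two random lists of legs: the $2K$ legs of $K$ independent draws, and $K$ independent uniform legs of $(\mathsf n,\Theta)$.

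In either list, each leg is uniform given its node and the earlier legs. Successive applications of Lemma 3 give $\mathbb E\exp((1+\eta)\Phi)\le C_K$. By Hölder's inequality, any function $Y\in[0,1]$ of the list satisfies

$$
\mathbb E[\exp(\Phi)\,Y]\le C_K(\mathbb EY)^{\eta/2}. \tag{9}
$$

*1) Shared obstacles are rare:* We bound the probability of $\mathcal S$ for the first list, with $\xi$ independent of the draws.

Let $q(o)$ be the probability that $o$ hits both legs of a draw. Lemmas 4 and 3 give $q\le N^{-1/5}$ and $\int q\,d\mu\le CN^{-\eta}$. Hence

$$
\mathbb E\exp\Big(N^{1/5}\sum_{o\in\xi}q(o)\Big)\le\exp(C_KN^{1/5-\eta}).
$$

Thus $\sum_{o\in\xi}q(o)\le N^{-\eta/2}$ except with negligible probability.

Each of the $O(N^4)$ possible legs of a draw is hit by a Poisson number of points of $\xi$, with mean at most $4K\ln N$. Except with negligible probability, all these numbers are at most $\ln^2N$. Fix $\xi$ with both properties.

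Given an ordering of the draws, call a draw *caught* if either its two legs share a point of $\xi$, or one of them shares a point with a leg of an earlier draw. Given the earlier draws, the probability of being caught is at most

$$
N^{-\eta/2}+4K(\ln^2N)N^{-1/5}\le2N^{-\eta/2}.
$$

Join two draws when their legs share a point of $\xi$. On $\mathcal S$, every isolated draw is caught. Every other component can be ordered so that all its draws after the first are caught. Thus some ordering has at least $K/2$ caught draws. A union bound over orderings and subsets gives

$$
\mathbb P(\mathcal S)\le C_KN^{-\eta K/4}.
$$

*2) Poor legs are rare:* Let $U$ be the fraction of legs of $(\mathsf n,\Theta)$ that are poor. Each leg has boundedly many successors, so

$$
U\le C\,\mathbb E_{\mathsf n'}\big(W(\mathsf n',\Theta')-1\big)^2,
$$

where $\mathsf n'$ is the successor chosen in a draw. The $K$-th power of this average is the average of $\prod_{l\le2K}(X_{\gamma_l}-1)$ over $K$ draws. Lemma 5, (9) and the previous step give

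$$
\mathbb EU^K\le C_KN^{-\eta^2K/8}.
$$

*3) Poor legs are rare among free legs:* Let $V$ be the average of $X_\gamma\mathbf 1\{\gamma\text{ is poor}\}$ in Definition 2.

Conditioning $K$ given legs to be free amounts to deleting the obstacles that hit them. Deleting obstacles cannot make a leg poor. Using the second list, Lemma 5 and (9), we obtain

$$
\mathbb EV^K\le\mathbb E\big[\exp(\Phi)\,\mathbb P(\text{all are poor}\mid\gamma_1,\dots,\gamma_K)\big]\le C_K(\mathbb EU^K)^{\eta/2}\le C_KN^{-\eta^3K/16}.
$$

Since $K$ is arbitrary, Markov's inequality shows that $\mathbb P(V\ge1/2)$ is negligible. ∎

## Appendix D: Proof of Proposition 2

Distances here use the maximum norm, and constants are absolute. Take the epoch to be $[0,4n]$, and treat sites outside $[0,4n]\times G_{2n}$ as unblocked.

Inside this window, additionally block every *overloaded* site, meaning one with $|\omega\cap I_{\mathsf z}|\ge2M$. By Chernoff's bound, each site is now blocked with probability at most $2M^{-50}$. Let $B$ be the blocked set.

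### A. Concentration

We use [15, Corollary 3], which states the following. Let $Z$ be a function of independent variables, and let $Z^{(o)}$ result from resampling variable $o$. Suppose that the conditional expectation of $\sum_o(Z-Z^{(o)})_+^2$, given the original variables, is always at most $w$. Then $\mathbb P(Z>\mathbb EZ+\delta)\le\exp(-\delta^2/(4w))$.

**Lemma 6.** Let $\mathcal Q$ be a compact family of probability measures on a finite set of sites. Suppose that $Q(T_o)\le L$ for all $Q\in\mathcal Q$ and all $o$. Then $Z=\max_{Q\in\mathcal Q}Q(B)$ satisfies

$$
\mathbb P(Z>\mathbb EZ+\delta)\le\exp\big(-\delta^2/(12ML)\big).
$$

*Proof.* Fix $\omega$ and a maximizing $Q$. For $\mathsf z\in B$, let $D_{\mathsf z}$ consist of $2M$ elements of $\omega\cap I_{\mathsf z}$ if $\mathsf z$ is overloaded. Otherwise let $D_{\mathsf z}=I_{\mathsf z}$. Changing a variable outside $D_{\mathsf z}$ leaves $\mathsf z$ blocked.

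Put $u_o=1$ for $o\in\omega$ and $u_o=q_o$ otherwise. Then $\sum_{o\in D_{\mathsf z}}u_o\le3M$. Resampling changes variable $o$ with probability at most $u_o$. It lowers $Z$ by at most

$$
\Delta_o=Q\{\mathsf z\in B:o\in D_{\mathsf z}\}\le L.
$$

Since $\sum_ou_o\Delta_o^2\le L\sum_ou_o\Delta_o\le3ML$, the cited inequality applies. ∎

### B. A multiscale risk

For $k\ge0$, put

$$
A_k=M^{12\cdot4^k},\quad\tau_k=2^{k+3}A_k,\quad\varepsilon_k=10^{-5}2^{-k},\quad b_k=1+\sum_{j<k}A_j\le2A_k^{1/4}.
$$

A *$k$-interval* has the form $[m\tau_k,(m+1)\tau_k]$ with $m\in\mathbb Z$. A *$k$-segment* is an affine map from a $k$-interval to $\mathbb R^2$. A *$k$-offset* is a $k$-segment with both endpoint values in $G_{A_k}$.

For each $k$-segment $S$, we define a family $\mathcal Q_k(S)$ of probability measures on sites. For $k=0$, it consists of the point masses at $(t,\lfloor S(t)\rfloor)$, for integers $t$ in the interval of $S$. Floors are taken coordinatewise. A member of $\mathcal Q_{k+1}(S)$ is constructed as follows:

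1. Choose a $k$-interval $I$ inside the interval of $S$.
2. Choose a probability law on the $k$-offsets $O$ on $I$ that is at most $\varepsilon_k^{-2}$ times the uniform law.
3. Choose a member of $\mathcal Q_k(S|_I+O)$ for each $O$, and mix these measures according to that law.

The *risk* of $S$ is $\rho_k(S)=\max_{Q\in\mathcal Q_k(S)}Q(B)$.

Every measure in $\mathcal Q_k(S)$ is supported on sites $(t,z)$ with $|z-S(t)|\le b_k$. At each time, a uniform $k$-offset gives weight at least $1/2$ to one of its two independent endpoints. It therefore lies within $b_k$ of a given point with probability at most $(4b_k+1)^2/(2A_k+1)^2$. For $Q\in\mathcal Q_{k+1}(S)$, it follows that

$$
Q(T_o)\le\varepsilon_k^{-2}(\tau_k+1)M\frac{(4b_k+1)^2}{(2A_k+1)^2}\le C\,8^kMA_k^{-1/2}\le M^{-1}A_{k+1}^{-1/16},
$$

provided that $M_0$ is large.

Put $m_k=\sup_S\mathbb E\rho_k(S)$. For $k\ge1$, Lemma 6 gives

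$$
\mathbb P(\rho_k(S)>m_k+\delta)\le\exp\big(-\delta^2A_k^{1/16}/12\big). \tag{10}
$$

For every $x\ge0$, the definition of risk gives

$$
\rho_{k+1}(S)\le x+\varepsilon_k^{-2}\sum_I\mathbb P_O\big(\rho_k(S|_I+O)>x\big),
$$

where $O$ is uniform. Taking $k=0$ and $x=0$ yields $m_1\le CA_1M^{-50}\le1/10$.

For $k\ge1$, take $x=m_k+\delta_k$ with $\delta_k=2^{-k}/10$. There are $2A_k^3$ intervals $I$, so

$$
m_{k+1}\le m_k+\delta_k+2A_k^3\varepsilon_k^{-2}\exp\big(-\delta_k^2A_k^{1/16}/12\big)\le m_k+2\delta_k .
$$

The last inequality holds for all $k\ge1$ once $M_0$ is large. Hence $m_k\le3/10$ for all $k\ge1$.

Choose $k_*\ge1$ with $n^{1/4}<A_{k_*}\le n$. A *chord* is an affine path with values in $G_n$ at times $0$ and $4n$, extended to the next multiple of $\tau_{k_*}$. All chords together have at most $4n(2n+1)^4$ segments of level $k_*$. By (10) with $\delta=1/2$, all these segments have risk less than $1$, except with probability at most

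$$
4n(2n+1)^4\exp(-n^{1/64}/48)\le\exp(-n^{1/65}).
$$

We show that the epoch is open on this event.

### C. From risk to paths

Choose a uniform chord. We refine it by adding offsets at levels $k=k_*-1,\dots,0$.

Suppose that the current continuous path consists of $(k+1)$-segments with risk less than $1$. On any $k$-interval, call an offset *forbidden* if adding it produces a $k$-segment of risk $1$. The forbidden offsets form a fraction less than $\varepsilon_k^2$ of all offsets. Otherwise the uniform law on them would give the parent segment risk $1$.

At each multiple of $\tau_k$, call a value in $G_{A_k}$ *usable* if at most a fraction $\varepsilon_k$ of the offsets starting from it are forbidden. At the final time, call every value usable. By Markov's inequality, at most a fraction $\varepsilon_k$ of the values are unusable.

Choose the values successively. Each is uniform among the usable values that do not form a forbidden offset with the preceding one. At least a fraction $1-2\varepsilon_k$ of $G_{A_k}$ is always available. Adding the interpolated offsets produces a continuous path whose $k$-segments have risk less than $1$.

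The final path has speed at most $1/2+\sum_k2A_k/\tau_k=1$, and its $0$-segments have risk zero. Its floor at integer times is therefore an unblocked lattice path. This path stays within $b_{k_*}\le2n^{1/4}$ of the chord, so it stays in $G_{2n}$ during the epoch. With probability at least $0.999$, its positions at times $0$ and $4n$ both lie in $G_n$.

These two positions depend on the chord and on at most four offset values per level. By the successive sampling rule, the joint law of these variables is at most

$$
\prod_k(1-2\varepsilon_k)^{-4}\le1.001
$$

times the product of the uniform laws. Under that product law, conditioning on the offsets shows that each endpoint pair has probability at most $|G_n|^{-2}$. At least $(0.999/1.001)|G_n|^2$ pairs are therefore linked, and the epoch is open. ∎

## Appendix E: Proof of Theorem 2 and the Lower Bounds

### A. Pursuing a guide

Given a lattice path $(z_k)$ with $z_0=0$, interpolate it linearly and define the *guide*

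$$
g(t)=\bar y(t)+hNz_{t/N}.
$$

Its speed is at most $v+2h$.

The robot begins with a run of gait $1-i$ of maximal duration. Let $t_0<t_1<\cdots$ be the starting times of its runs of gait $i$, and put $w_m=g(t_m)-y_{t_m}$.

At time $t_m$, the arc $\Theta_m$ for the next leg has already been chosen, with $\Theta_0$ arbitrary. The robot now chooses $\Theta_{m+1}$ so that the straight run in the following leg will point within $3\zeta$ of $w_m$. By Lemma 1(ii) and the choice of arcs, one choice achieves this for all allowed durations.

We have $|w_0|\le CN$ and $|w_{m+1}-w_m|\le CN$. For $m\ge2$, the straight run executed in $[t_m,t_{m+1}]$ was aimed at $w_{m-1}$ or $w_{m-2}$. If $|w_m|/N$ is large, that run points within $4\zeta$ of $w_m$. Consequently,

$$
|w_{m+1}|\le|w_m|-s\ell_1N\cos4\zeta+(v+2h)(\ell_0^++\ell_1^+)N+O(1+N^2/|w_m|).
$$

By (3), the distance decreases whenever it exceeds a sufficiently large multiple of $N$. The robot therefore remains within $C_1N$ of the guide, for a constant $C_1$ independent of the lattice path and of the legs chosen.

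### B. Choosing the guide

Block the site $(k,z)$ if a test fails at some node with time in $[kN,(k+1)N)$ and position within $(C_1+v+2h+1)N$ of $\bar y(kN)+hNz$. Each site has $O(N^7)$ tests. By Proposition 1, it is blocked with negligible probability.

An obstacle *touches* a site if it hits a leg involved in one of that site's tests. These legs lie within $O(N)$ of the site's center in both space and time. Obstacle speeds are bounded, so an obstacle touches $O(1)$ sites for each $k$. The obstacles touching a given site have measure $O(\lambda N^2)=O(N\ln N)$.

Within an epoch, partition the relevant obstacles into finitely many classes according to the legs they hit. The classes are represented independently, each with probability at most its measure. The tests depend only on which classes are represented. Proposition 2 therefore applies with $M=N^2$, where $T_o$ is the set of sites touched by class $o$.

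Use consecutive epochs of sizes

$$
n_j=\min\big\{j+1,\ \lceil M^{48}+(3\ln(j+2))^{65}\rceil\big\},\qquad j\ge0 .
$$

Then $n_0=1$ and $n_j\le n_{j+1}\le2n_j$. The epochs with $n_j<M^{48}$ contain only polynomially many sites in $N$. Except with negligible probability, none of these sites is blocked. For the remaining epochs, the sum of $\exp(-n_j^{1/65})$ is negligible. Thus all epochs are open except with negligible probability.

Suppose that they are all open. Call $z\in G_{n_j}$ *viable* for epoch $j$ if it is linked to more than half of $G_{n_j}$. At most $2\%$ of $G_{n_j}$ is not viable. Since $|G_1|=9$, the origin is viable for epoch $0$.

The points that are not viable for epoch $j+1$ occupy at most $8\%$ of $G_{n_j}$, because $|G_{n_{j+1}}|\le4|G_{n_j}|$. Every viable point for epoch $j$ is therefore linked to a viable point for epoch $j+1$. At the start of each epoch, the planner selects such a link. This produces an infinite unblocked lattice path.

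Each selection looks $O(Nn_{j+1})$ strides ahead, and involves only obstacles currently within distance $O(Nn_{j+1})$. The distance from the route has the same bound. Since $j\le t$, both distances are at most $R(t)$ for large $N$.

### C. Choosing the legs

Let $\mathsf n_m$ be the node obtained by rounding the robot's actual pose at time $t_m$. We maintain two properties:

- the current run is collision-free for its maximal duration;
- the pair $(\mathsf n_m,\Theta_m)$ is good.

For large $C_*$, the conditioning makes the first two runs collision-free and all legs of $(\mathsf n_0,\Theta_0)$ free. Both properties therefore hold at $m=0$.

Suppose that they hold at $m$. The robot is within $C_1N$ of a guide whose lattice path is unblocked, so the test $(\mathsf n_m,\Theta_m,\Theta_{m+1})$ passes. The planner chooses a leg that is free and not poor, and executes its durations.

At every switch, the actual state is exponentially close to the fixed point of the preceding gait. By Lemma 1(iii), the actual motion differs from the leg by $O(1/N)$ in position and $O(1/N^2)$ in heading. The extra radius $N^{-1/2}$ absorbs the position error, so the motion is collision-free, including the child's maximal duration.

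For large $C_0$, the node $\mathsf n_{m+1}$ is a successor of the chosen leg. Since that leg is not poor, $(\mathsf n_{m+1},\Theta_{m+1})$ is good. This completes the induction. Rounding errors do not accumulate, because each node is computed from the actual pose.

If a required choice is ever unavailable, the planner keeps its current gait forever. Its signal is thus admissible in every case, and Theorem 2 follows. ∎

Finally, the event conditioned on in Theorem 2 has positive probability, because the obstacles it excludes have finite measure. Taking a straight route with speed $v$, and noting that $R(t)=o(t)$, gives all the lower bounds in Theorem 1. ∎
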